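\documentclass[a4paper]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}

\title{\textbf{Hierarchical control of coupled stochastic parabolic systems: when must the followers' targets decay?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
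Results on Stackelberg--Nash null controllability usually assume that the followers' targets vanish exponentially at the final time, or that a singular cost switches the followers off. We study whether this is necessary for two stochastic parabolic equations whose coupling is bounded away from zero, with a fixed sign, on the leader's region. If each follower acts sufficiently far from the set that it observes, and has a large constant penalization, we prove null controllability for all square-integrable adapted targets and bounded adapted coefficients. In dimension one, and in any dimension when the leader's region is the complement of finitely many disjoint balls, the critical distance is explicit. Below it, a follower tracking the second component destroys the property for a generic smooth cascade coupling. For constant coefficients in dimension one, we find a smaller sharp threshold: each point where a follower acts must be closer to the leader's region than to that follower's observation set. Between the two thresholds, random targets make controls in the diffusion indispensable. The cases of equality are left open. Finally, for constant coefficients and a follower acting inside its observation set, the exponential weight on the targets cannot be replaced by a subexponential one.
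\end{abstract}

\noindent\textbf{Keywords:} Null controllability; Stackelberg--Nash strategies; Coupled stochastic parabolic systems; Carleman estimates; Heat kernel.\\[4pt]
\noindent\textbf{AMS Mathematics Subject Classification:} 93B05, 93B07, 93E20, 91A65, 35K40.

\section{Introduction}

In a hierarchical control problem, several agents with different aims act on the same system. A leader announces a control first. The followers then settle on a Nash equilibrium, each one trying to keep the state near its own target in its own observation region. The leader anticipates this reaction and wants the state to vanish at a given time $T$. The interest of the model lies in the conflict between these aims.

For partial differential equations, this point of view goes back to Lions \cite{Li} and to D\'iaz and Lions \cite{DL}, who considered approximate controllability. Exact results for parabolic equations were obtained in \cite{AFS,AFGS}. We refer to \cite{HTP,HT} for coupled systems, to \cite{CSSV} for a recent work on a free boundary problem, and to \cite{OBEM,EO2} for stochastic equations. Our starting point is the paper of Elgrou and Oukdach \cite{EO} on coupled stochastic systems. There, as in the controllability theorem of Tang and Zhang \cite{TZ}, the leader has a localized control in the drift and additional controls in the diffusion.

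The null controllability results that we know of remove the conflict near the final time, in one of two ways. In \cite[Theorem 1.2]{EO}, as in \cite{AFS}, the targets must be square-integrable after multiplication by a weight of the type $e^{C/(T-t)}$. The followers thus end up wanting what the leader wants. In \cite[Theorem 1.1]{EO} the targets are arbitrary, but a weight of the same type multiplies the followers' control costs, so that they end up unable to act. Whether the decay of the targets is necessary is stated in \cite[Remark 1.3]{EO} as an open question, which was also open for a single deterministic equation.

We show that the answer depends on the position of the players. A follower acting at distance $d$ from its observation set has an influence of order $e^{-d^2/4(T-t)}$ on that set during the remaining time. Its optimal control therefore fades at this rate, whatever its target is. On the other hand, the leader can only cancel sources that fade at a rate determined by their location. We compare these rates with their exact constants.

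Several of our tools come from other problems. The Gaussian Carleman weight is a convexified form of the one used by Dard\'e and Ervedoza \cite{DE} to study the reachable set of the heat equation. Heat kernels with a complex center were used to test observability estimates in \cite{FZ,EZ}, and small-time heat kernel asymptotics in \cite{Mi}. Solving a one-dimensional equation in the direction of the space variable is the idea behind the flatness method \cite{MRR}. The passage from pathwise controls to adapted ones is due to L\"u and Wang \cite{LW}.

\subsection{Statement of the problem}

Fix $T>0$, an integer $m\ge1$, and a bounded connected open set $G\subset\R^N$ with smooth boundary $\Gamma$ and outward normal $\nu$. Let $G_0$, $G_i$, $\Oo_i$ ($1\le i\le m$) be nonempty open subsets of $G$ with $G_0\cap G_i=\emptyset$. We put
\[
Q=(0,T)\times G,\quad \Sigma=(0,T)\times\Gamma,\quad Q_0=(0,T)\times G_0,\quad K=\ol{G\setminus G_0},\quad H=L^2(G;\R^2).
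\]
The canonical basis of $\R^2$ is $(\ee_1,\ee_2)$, and $\chi_S$ is the characteristic function of $S$. Let $W$ be a real Brownian motion on $(\Omega,\F,\mathbb P)$, with augmented natural filtration $(\F_t)$. The subscript $\F$ indicates spaces of adapted processes. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote $L^2$ norms and inner products over the whole domain of definition, including $\Omega$ for random quantities. The letter $C$ stands for various positive constants.

The state $y=(y_1,y_2)^{\top}$ solves
\begin{equation}\label{state}
\begin{cases}
dy-\Delta y\,dt=\Big[Ay+\Big(u_1\chi_{G_0}+\displaystyle\sum_{i=1}^m v_i\chi_{G_i}\Big)\ee_1\Big]dt+(u_2,u_3)^{\top}dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y^0\in H,
\end{cases}
\end{equation}
where $A=(a_{jk})\in L^\infty_\F(0,T;L^\infty(G;\R^{2\times2}))$. Throughout the paper we assume that, for some $a_0>0$,
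\begin{equation}\label{coupling}
a_{21}\ge a_0\ \text{ a.e. in }\Omega\times Q_0,\qquad\text{or}\qquad -a_{21}\ge a_0\ \text{ a.e. in }\Omega\times Q_0 .
\end{equation}
The leader chooses
\[
u=(u_1,u_2,u_3)\in\mathscr U=L^2_\F(0,T;L^2(G_0))\times L^2_\F(0,T;L^2(G))^2
\]
and pays $J(u)=\frac12\|u\|^2$. Follower $i$ chooses $v_i\in\mathscr H_i=L^2_\F(0,T;L^2(G_i))$ and pays
\begin{equation}\label{cost}
J_i(u;v_1,\dots,v_m)=\frac{\alpha_i}2\,\E\iint_{(0,T)\times\Oo_i}|P_iy-y_d^i|^2\,dx\,dt+\frac{\beta_i}2\,\E\iint_{(0,T)\times G_i}|v_i|^2\,dx\,dt .
\end{equation}
Here $\alpha_i,\beta_i>0$ are constants, and $P_i\in\{I,\operatorname{diag}(0,1),\operatorname{diag}(1,0)\}$ selects the tracked components. The targets are
\[
y_d=(y_d^1,\dots,y_d^m)\in\mathscr H_d=\prod_{i=1}^m L^2_\F(0,T;L^2(\Oo_i;P_i\R^2)).
\]
Given $u$, the family $v=(v_1,\dots,v_m)$ is a \emph{Nash equilibrium} if each $v_i$ minimizes $J_i$ when the other controls are fixed. The leader looks for $u$ and an associated Nash equilibrium such that
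\begin{equation}\label{null}
y(T)=0\quad\text{in }G,\quad\mathbb P\text{-a.s.}
\end{equation}
We call $y_d$ \emph{compatible} if this is possible for $y^0=0$, and \emph{incompatible} otherwise. This definition does not presuppose that equilibria exist or are unique.

\subsection{The main results}

Let $d(x,x')$ be the geodesic distance in $\ol G$, and set
\[
d_0(x)=d(x,G_0),\qquad d_i(x)=d(x,\Oo_i),\quad 1\le i\le m .
\]
We need three geometric notions.
\begin{enumerate}[(i)]
\item A \emph{Carleman weight} is a pair $(V,\eta)$, where $V\subset\R^N$ is open with $\partial V\cap K=\emptyset$, and $\eta\in C^\infty(\ol G)$ satisfies $\partial_\nu\eta\ge0$ on $\Gamma\cap V$ and, for some $\mu\in C^\infty(\ol G)$,
\begin{equation}\label{weight}
\eta>0,\qquad -4D^2\eta-\mu I>0,\qquad
\mathcal Q:=-4D^2\eta(\nabla\eta,\nabla\eta)+(\mu-4)|\nabla\eta|^2+(\mu-2)\eta>0
\end{equation}
on $V\cap\ol G$. For $\xi\in K$ we define
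\[
\ell(\xi)=\inf\big\{2\sqrt{\eta(\xi)}:\ (V,\eta)\text{ is a Carleman weight and }\xi\in V\big\}.
\]
This length depends only on $G$ and $G_0$. It is always finite, by Proposition \ref{examples}.

\item An open ball $B(c,R)$ is \emph{free} if it does not meet $G_0$ and either $B(c,R)\subset G$, or $N=1$ and $c\in\Gamma$.

\item The geometry is \emph{round} if $N=1$ and $G_0$ is a finite union of intervals with disjoint closures, or if $N\ge2$ and $G\setminus G_0$ is a finite union of disjoint closed balls. Each component of $K$ is then $\ol{B(c,R)}\cap\ol G$ for a free ball $B(c,R)$. If the component meets $\Gamma$, we take $c\in\Gamma$. On this component we set
\[
\ell_*(\xi)=\sqrt{R^2-|\xi-c|^2},\qquad\text{so that}\qquad \ell_*(\xi)\ge R-|\xi-c|=d_0(\xi).
\]
\end{enumerate}

Our first result requires no decay of the targets.

\begin{thm}\label{thmA}
Assume \eqref{coupling} and
\begin{equation}\label{far}
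d_i(\xi)>\ell(\xi)\qquad\text{for all }\xi\in\ol{G_i},\quad 1\le i\le m .
\end{equation}
There are $\ol\beta,C>0$ such that the following holds when $\beta_i\ge\ol\beta\alpha_i$ for all $i$. For every $y^0\in H$ and every $y_d\in\mathscr H_d$, each leader control has a unique Nash equilibrium, and some leader controls achieve \eqref{null}. Exactly one of them, $\widehat u$, minimizes $J$, and
\begin{equation}\label{bound}
\|\widehat u\|^2\le C\big(\|y^0\|^2+\|y_d\|^2\big).
\end{equation}
If $A$ and $y_d$ are deterministic, \eqref{null} can be achieved with $u_2=u_3=0$.
\end{thm}

The second result shows that a distance condition is needed.

\begin{thm}\label{thmB}
Assume that there are an index $i$, a point $\xi\in\ol{G_i}$ and a free ball $B(c,R)$ such that
\begin{equation}\label{near}
d_i(\xi)^2<R^2-|\xi-c|^2 ,
\end{equation}
and that $P_i\ee_2=\ee_2$. Let $A=\left(\begin{smallmatrix}0&0\\ a&0\end{smallmatrix}\right)$. For every positive $a\in C^\infty(\ol Q)$ outside a meagre subset of $C^\infty(\ol Q)$, and for all $\alpha_j,\beta_j>0$, there is an incompatible deterministic $y_d\in\mathscr H_d$.
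\end{thm}

In a round geometry the two results meet.

\begin{cor}\label{cor}
Assume that the geometry is round.
\begin{enumerate}[(a)]
\item If $d_i>\ell_*$ on $\ol{G_i}$ for every $i$, the conclusion of Theorem \ref{thmA} holds for every bounded adapted $A$ satisfying \eqref{coupling}.
\item If $d_i<\ell_*$ at some point of $\ol{G_i}$, for some $i$ with $P_i\ee_2=\ee_2$, the conclusion of Theorem \ref{thmB} holds.
\end{enumerate}
\end{cor}

For constant coefficients in dimension one, the threshold drops from $\ell_*$ to $d_0$.

\begin{thm}\label{thmC}
Let $N=1$, let the geometry be round, and assume \eqref{coupling}.
\begin{enumerate}[(a)]
\item If $A=A(x)$ is deterministic and independent of time, and $d_i>d_0$ on $\ol{G_i}$ for every $i$, the conclusion of Theorem \ref{thmA} holds.
\item Let $A$ be a constant matrix. Assume that, for some $i$, the sets $G_i$ and $\Oo_i$ are finite unions of intervals and $d_i<d_0$ at some point of $\ol{G_i}$. Then, for all $\alpha_j,\beta_j>0$, there is an incompatible deterministic $y_d\in\mathscr H_d$.
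\end{enumerate}
\end{thm}

For random targets, this improvement is lost without the diffusion controls.

\begin{thm}\label{thmD}
Let $N\ge1$ and let $A$ be a constant matrix with $a_{21}\ne0$. Assume that \eqref{near} holds for some $i$, some $\xi\in\ol{G_i}$ and some free ball $B=B(c,R)$. For all $\alpha_j,\beta_j>0$, there is $y_d\in\mathscr H_d$ for which no leader control with $u_2=u_3=0$ on $B\cap G$ achieves \eqref{null} from $y^0=0$.
\end{thm}

The last result concerns a follower that acts where it observes.

\begin{thm}\label{thmE}
Let $N\ge1$, let $A$ be a constant matrix with $a_{21}\ne0$, and assume that $G_i\cap\Oo_i\ne\emptyset$ for some $i$. For all $\alpha_j,\beta_j>0$, there are $\kappa>0$ and an incompatible deterministic $y_d$ such that $\|e^{\kappa/(T-t)}y_d\|<\infty$.
\end{thm}

We add a few comments.

\begin{rmk}
These results answer the question in \cite[Remark 1.3]{EO}. The decay assumption can be dropped under \eqref{far}. In the situation of Theorem \ref{thmE}, it cannot even be relaxed to a weight of size $e^{o(1/(T-t))}$.

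Theorem \ref{thmA} also allows observation sets that differ from each other and do not meet $G_0$. It covers the unweighted costs with $P_i=I$ or $P_i=\operatorname{diag}(1,0)$. Under \eqref{far}, it therefore settles the problems in \cite[Remark 1.4 and Section 5]{EO} as well.
\end{rmk}

\begin{rmk}
All regimes occur under the geometric assumptions of \cite{EO}. Take $G=(0,10)$, $G_0=(1,3)$, and $\Oo_i=(0,2)$, $P_i=\operatorname{diag}(0,1)$ for all $i$. On $[3,10]$ we have
\[
d_0(\xi)=\xi-3,\qquad d_i(\xi)=\xi-2,\qquad \ell_*(\xi)^2=49-(10-\xi)^2 .
\]
Let the ratios $\beta_i/\alpha_i$ be large. If the followers act in $(9,10)$, all targets are compatible. If they act in $(4,5)$, this is true for constant coefficients, and false for the generic coupling of Theorem \ref{thmB}. If a follower acts in $(0,1)$ and the coefficients are constant, some exponentially decaying targets are incompatible.
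\end{rmk}

\begin{rmk}
In \cite[Remark 1.1]{EO} it is asked whether $u_2,u_3$ can be removed or localized. For arbitrary targets, the answer is negative in general. In the example above, take constant coefficients and followers in $(4,5)$. Then $u_1$ alone handles all deterministic targets, and $(u_1,u_2,u_3)$ handles all adapted targets, but three controls supported in $G_0$ do not. Unlike the counterexample of Huang and Liu \cite{HL}, which also tests against Brownian increments, this obstruction involves no multiplicative noise. The randomness enters through the followers.
\end{rmk}

\begin{rmk}
Theorems \ref{thmA}, \ref{thmC}, \ref{thmD} and \ref{thmE} also hold for a single equation, without any assumption on a coupling. The proofs are the same with $\R^2$ replaced by $\R$, and Lemma \ref{local} reduces to Caccioppoli's inequality. In particular, Theorem \ref{thmC} gives the threshold for the deterministic one-dimensional heat equation.
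\end{rmk}

Section \ref{sec2} reduces the game to an inequality for a deterministic adjoint system. Section \ref{sec3} contains the Carleman estimate. The positive results are proved in Section \ref{sec4} and the negative ones in Section \ref{sec5}. Section \ref{sec6} lists some open questions.

\section{Nash equilibrium}\label{sec2}

All equations posed in $Q$ carry the homogeneous Dirichlet condition on $\Sigma$.

\subsection{Characterization, existence and uniqueness}

Write $\mathcal R_iy=P_iy|_{(0,T)\times\Oo_i}$. For a deterministic $A$, consider
\begin{align}
\partial_t\psi-\Delta\psi&=A\psi+f, & \psi|_{t=0}&=0,\label{psi}\\
-\partial_tz-\Delta z&=A^{\top}z+g\chi_{\Oo_i}, & z|_{t=T}&=0.\label{z}
\end{align}
For $v\in L^2((0,T)\times G_i)$, let $S_iv=\mathcal R_i\psi$, where $f=v\chi_{G_i}\ee_1$. If $g$ takes values in $P_i\R^2$, integration by parts gives $S_i^*g=z_1|_{(0,T)\times G_i}$.

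For a random $A$, we apply $S_i$ and $S_i^*$ path by path. The operator $S_i$ preserves adaptedness. Its adjoint between the spaces of adapted processes is therefore $\Pi S_i^*$, where $(\Pi f)(t)=\E[f(t)\,|\,\F_t]$ is the orthogonal projection onto adapted processes.

\begin{lm}\label{nash}
The family $v$ is a Nash equilibrium if and only if the solution of \eqref{state} satisfies
\begin{equation}\label{opt}
v_i=\Pi S_i^*g_i,\qquad g_i=\frac{\alpha_i}{\beta_i}\big(y_d^i-\mathcal R_iy\big),\qquad 1\le i\le m .
\end{equation}
If all the ratios $\beta_i/\alpha_i$ are large enough, there is exactly one equilibrium for each $(y^0,y_d,u)$, and it is a bounded linear function of these data.
\end{lm}

\begin{proof}
The functional $J_i$ is convex in $v_i$, with gradient $\alpha_i\Pi S_i^*(\mathcal R_iy-y_d^i)+\beta_iv_i$. This gives \eqref{opt}. Since $y$ is a bounded linear function of $(y^0,u,v)$, \eqref{opt} is a fixed point equation for $v$ with Lipschitz constant at most $C\max_i\alpha_i/\beta_i$.
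\end{proof}

\subsection{Reduction to an observability inequality}

We shall only need the uncoupled adjoint system
\begin{equation}\label{adj}
-\partial_t\phi-\Delta\phi=A^{\top}\phi\ \text{ in }Q,\qquad \phi|_{t=T}=\phi^T\in H,
\end{equation}
and the inequality
\begin{equation}\label{obs}
\big\|\phi|_{t=0}\big\|^2+\sum_{i=1}^m\|S_i\phi_1\|^2\le C_0\iint_{Q_0}|\phi_1|^2\,dx\,dt .
\end{equation}

\begin{prop}\label{suff}
Assume that, for almost every path of $A$, \eqref{obs} holds for all solutions of \eqref{adj}, with a deterministic constant $C_0$. Then the conclusion of Theorem \ref{thmA} holds.
\end{prop}

\begin{proof}
\textbf{Step 1. Pathwise controls.} Given $y^0\in H$, $g\in\mathscr H_d$ and $\widetilde u\in L^2(\Omega,\F_T;L^2(Q_0))$, solve path by path
\[
\partial_t\widetilde y-\Delta\widetilde y=A\widetilde y+\Big(\widetilde u\chi_{G_0}+\sum_i\chi_{G_i}S_i^*g_i\Big)\ee_1,\qquad\widetilde y(0)=y^0 .
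\]
Write $\widetilde y(T)=\mathcal T_1(y^0,g)+\mathcal T_2\widetilde u$, where $\mathcal T_1,\mathcal T_2$ are bounded operators with values in $L^2(\Omega,\F_T;H)$. For $\phi^T$ in this space, let $\phi$ be the pathwise solution of \eqref{adj}. Then
\[
\langle\mathcal T_1(y^0,g),\phi^T\rangle=\langle y^0,\phi|_{t=0}\rangle+\sum_i\langle g_i,S_i\phi_1\rangle,\qquad\mathcal T_2^*\phi^T=\phi_1|_{Q_0}.
\]
Taking expectations in \eqref{obs} gives $\|\mathcal T_1^*\phi^T\|^2\le C_0\|\mathcal T_2^*\phi^T\|^2$. By Douglas' factorization lemma \cite{Do}, $\mathcal T_1=-\mathcal T_2\mathcal K$ for a bounded linear operator $\mathcal K$. We choose $\widetilde u=\mathcal K(y^0,g)$, so that $\widetilde y(T)=0$.

\smallskip\noindent
\textbf{Step 2. Adapted controls.} We use the lifting of \cite{LW}, with a short proof suited to our setting. Let $F=\partial_t\widetilde y\in L^2(\Omega\times(0,T);H^{-1}(G;\R^2))$ and $y=\Pi\widetilde y$. Since $\widetilde y(T)=0$,
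\[
y(t)-\int_0^t\Pi F\,ds=-\E\Big[\int_0^T\Pi F\,ds\,\Big|\,\F_t\Big].
\]
By martingale representation, $dy=\Pi F\,dt+U\,dW$ for an adapted square-integrable $H^{-1}$-valued process $U$. Moreover $y(0)=y^0$ and $y(T)=0$. As $A$ is adapted,
\[
\Pi F=\Delta y+Ay+\Big(\chi_{G_0}\Pi\widetilde u+\sum_i\chi_{G_i}\Pi S_i^*g_i\Big)\ee_1 .
\]
Let $\pi_n$ be the projection onto the first $n$ Dirichlet eigenfunctions. It\^o's formula for $|\pi_ny|_H^2$ gives
\[
\|\pi_nU\|^2\le2\,\E\int_0^T|y|_{H_0^1}\,|\Pi F|_{H^{-1}}\,dt\le C\big(\|y^0\|^2+\|g\|^2\big).
\]
Hence $U\in L^2_\F(0,T;H)$. Thus $y$ solves \eqref{state} and \eqref{null} with $u=(\Pi\widetilde u,U)$ and $v_i=\Pi S_i^*g_i$. Both $u$ and $y=\mathcal Y(y^0,g)$ are bounded linear functions of $(y^0,g)$ that do not depend on $\alpha_i,\beta_i$.

\smallskip\noindent
\textbf{Step 3. The equilibrium.} When the ratios $\beta_i/\alpha_i$ are large, the contraction principle solves
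\[
g_i=\frac{\alpha_i}{\beta_i}\big(y_d^i-\mathcal R_i\mathcal Y(y^0,g)\big),\qquad 1\le i\le m,
\]
with $\|g\|\le C(\|y^0\|+\|y_d\|)$. By Lemma \ref{nash}, $v$ is then the Nash equilibrium associated with $u$, and $u$ satisfies \eqref{bound}. The controls achieving \eqref{null} form a closed affine subspace of $\mathscr U$, and $\widehat u$ is its element of least norm. For deterministic $A$ and $y_d$, taking expectations in \eqref{state} and \eqref{opt} gives a deterministic solution with $u_2=u_3=0$.
\end{proof}

The negative results will start from the following observation, valid for all $\alpha_i,\beta_i>0$.

\begin{lm}\label{open}
Let $\mathscr Y$ be a Banach space continuously embedded in $\mathscr H_d$, and let $\mathscr U'$ be a closed subspace of $\mathscr U$. Assume that each $y_d\in\mathscr Y$ is compatible, with a control in $\mathscr U'$. Then the solution of \eqref{state}, \eqref{null}, \eqref{opt} with $y^0=0$ and $u\in\mathscr U'$ can be chosen so that
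\begin{equation}\label{om}
\|u\|+\|g\|+\|v\|+\sup_{t}\big(\E|y(t)|_H^2\big)^{1/2}\le C|y_d|_{\mathscr Y}.
\end{equation}
If $A$ and $y_d$ are deterministic, there is a deterministic solution satisfying \eqref{om}, with $u_2=u_3=0$.
\end{lm}

\begin{proof}
The triples $(y_d,u,g)$ that satisfy these linear equations form a closed subspace of $\mathscr Y\times\mathscr U'\times\mathscr H_d$. Its projection to $\mathscr Y$ is onto. The open mapping theorem bounds $u$ and $g$, and hence $v$ and $y$. The last assertion follows by taking expectations.
\end{proof}

\section{Carleman estimates for the system \eqref{adj}}\label{sec3}

From now on we use the remaining time
\[
\tau=T-t .
\]
Unless $t$ is displayed, the time argument of a function is $\tau$. Thus \eqref{adj} reads $\partial_\tau\phi-\Delta\phi=A^{\top}\phi$, with datum at $\tau=0$.

In this section $A$ is deterministic, satisfies \eqref{coupling}, and $|A|\le M$. All constants depend on $A$ only through $M$ and $a_0$. By density we may take $\phi^T\in H_0^1(G;\R^2)$, so that the components of $\phi$ belong to
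\[
\mathscr W=H^1(0,T;L^2(G))\cap L^2(0,T;H^2(G)\cap H_0^1(G)).
\]

\subsection{Some preliminaries}

We first recover $\phi_2$ from $\phi_1$ inside $G_0$. This is a local form of the usual argument for cascade systems \cite{dT}.

\begin{lm}\label{local}
Let $0\le\zeta_0\in C_c^\infty(\R^N\setminus K)$ and $\zeta=\tau(T-\tau)\zeta_0$. The solutions of \eqref{adj} satisfy
\begin{equation}\label{loc}
\|\zeta^2\phi\|+\|\zeta^3\nabla\phi\|\le C\|\phi_1\|_{L^2(Q_0)} .
\end{equation}
\end{lm}

\begin{proof}
Put $X=\|\zeta^2\phi\|$ and $Y=\|\phi_1\|_{L^2(Q_0)}$. Note that $\zeta=0$ on $Q\setminus Q_0$. Testing \eqref{adj} with $\zeta^6\phi$ gives $\|\zeta^3\nabla\phi\|\le CX$. Hence $w=\zeta^4\phi_2$ satisfies $\|\partial_\tau w-\Delta w\|\le CX$. Since $w$ vanishes on $\Sigma$ and at $\tau=0,T$, we have $\langle\partial_\tau w,\Delta w\rangle=0$. Therefore $\|\partial_\tau w+\Delta w\|\le CX$ as well.

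Now test $\partial_\tau\phi_1-\Delta\phi_1=a_{11}\phi_1+a_{21}\phi_2$ with $w$. By \eqref{coupling},
\[
a_0\|\zeta^2\phi_2\|^2\le\big|\langle\phi_1,\partial_\tau w+\Delta w+a_{11}w\rangle\big|\le CXY .
\]
Thus $X^2\le CY^2+CXY$, and \eqref{loc} follows.
\end{proof}

Let $B_0\Subset G_0$ be a ball and $0<\tau_1\le T$. The estimate of Fursikov and Imanuvilov \cite{FI}, applied to both components, gives the classical inequality
\[
|\phi(\tau_1/2)|_H^2\le C(\tau_1)\int_{\tau_1/4}^{\tau_1/2}\!\int_{B_0}|\phi|^2\,dx\,d\tau .
\]
With Lemma \ref{local} and the energy estimate, this yields
\begin{equation}\label{FI}
\sup_{\tau_1\le\tau\le T}|\phi(\tau)|_H\le C(\tau_1)\,\|\phi_1\|_{L^2(Q_0)} .
\end{equation}

The next lemma is a weighted energy estimate of Aronson type \cite{Ar}. It measures the influence of a follower on its observation set.

\begin{lm}\label{gauss}
The solutions of \eqref{psi} and \eqref{z} satisfy
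\[
\|\psi\|_{L^2((0,T)\times\Oo_i)}\le C\big\|e^{-d_i^2/4\tau}f\big\|,\qquad\big\|e^{d_i^2/4\tau}z\big\|\le C\|g\| .
\]
\end{lm}

\begin{proof}
Let $\varphi=d_i^2/(4(T-t))$. Since $|\nabla d_i|\le1$, we have $|\nabla\varphi|^2\le\partial_t\varphi$. For $t<T$,
\[
\frac d{dt}\int_Ge^{-2\varphi}|\psi|^2\le\int_Ge^{-2\varphi}\Big[2\big(|\nabla\varphi|^2-\partial_t\varphi\big)|\psi|^2+(2M+1)|\psi|^2+|f|^2\Big].
\]
As $\varphi=0$ on $\Oo_i$, Gronwall's lemma gives the first estimate. The second follows from the identity $\langle z,f\rangle=\langle g\chi_{\Oo_i},\psi\rangle$.
\end{proof}

\subsection{A Carleman estimate without a large parameter}

Multiplying the weight by a large parameter would destroy the constant that we want to track. We use the smallness of $\tau$ instead.

\begin{prop}\label{carl}
For every Carleman weight $(V,\eta)$, the solutions of \eqref{adj} satisfy
\begin{equation}\label{carlest}
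\int_0^T\!\!\int_{V\cap K}e^{-2\eta/\tau}|\phi|^2\,dx\,d\tau\le C\iint_{Q_0}|\phi_1|^2\,dx\,d\tau .
\end{equation}
\end{prop}

\begin{proof}
The set $V\cap K$ is compact, because $\partial V\cap K=\emptyset$. Choose $\varrho\in C_c^\infty(V)$ equal to $1$ near $V\cap K$. Then $\operatorname{supp}\nabla\varrho$ does not meet $K$, and \eqref{weight} holds uniformly on the compact set $V'=\operatorname{supp}\varrho\cap\ol G$.

\smallskip\noindent
\textbf{Step 1. A scalar inequality.} Let $q\in\mathscr W$ be supported in $[0,\tau_1]\times V'$, with $\tau_1\le T/2$. Put $w=e^{-\eta/\tau}q$. Then $e^{-\eta/\tau}(\partial_\tau-\Delta)q=L_1w+L_2w$, where
\[
L_1w=-\Delta w-\frac{|\nabla\eta|^2+\eta}{\tau^2}\,w,\qquad L_2w=\partial_\tau w-\frac{2\nabla\eta\cdot\nabla w+(\Delta\eta)w}{\tau}.
\]
The function $w$ vanishes on $\Sigma$, for $\tau\ge\tau_1$, and exponentially as $\tau\to0$. Integration by parts gives
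\begin{align*}
2\langle L_1w,L_2w\rangle={}&2\iint_\Sigma\frac{\partial_\nu\eta}{\tau}|\partial_\nu w|^2-4\iint_Q\frac{D^2\eta(\nabla w,\nabla w)}{\tau}+\iint_Q\frac{\Delta^2\eta}{\tau}w^2\\
&-\iint_Q\frac{4D^2\eta(\nabla\eta,\nabla\eta)+4|\nabla\eta|^2+2\eta}{\tau^3}\,w^2,\\
\Big\langle L_1w,\frac{\mu w}{\tau}\Big\rangle={}&\iint_Q\Big(\frac\mu\tau|\nabla w|^2-\frac{\Delta\mu}{2\tau}w^2-\frac{\mu(|\nabla\eta|^2+\eta)}{\tau^3}w^2\Big).
\end{align*}
Subtract the second identity from the first. The boundary term and the sum of the gradient terms are nonnegative, by the definition of a Carleman weight. Hence
\[
\iint_Q\Big(\frac{\mathcal Q}{\tau^3}-\frac C\tau\Big)w^2\le2\Big\langle L_1w,L_2w-\frac{\mu w}{2\tau}\Big\rangle\le\frac12\Big\|L_1w+L_2w-\frac{\mu w}{2\tau}\Big\|^2\le\|L_1w+L_2w\|^2+C\iint_Q\frac{w^2}{\tau^2}.
\]
For small $\tau_1$ we obtain, with $C$ independent of $\tau_1$,
\begin{equation}\label{scalar}
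\big\|\tau^{-3/2}e^{-\eta/\tau}q\big\|\le C\big\|e^{-\eta/\tau}(\partial_\tau-\Delta)q\big\| .
\end{equation}

\smallskip\noindent
\textbf{Step 2. Application to the system.} Let $\sigma(\tau)$ be smooth, equal to $1$ for $\tau\le\tau_1/2$ and to $0$ for $\tau\ge\tau_1$. Apply \eqref{scalar} to the components of $q=\sigma\varrho\phi$, for which
\[
(\partial_\tau-\Delta)q=A^{\top}q+\sigma'\varrho\phi-\sigma\big(2\nabla\varrho\cdot\nabla\phi+(\Delta\varrho)\phi\big).
\]
The first term is absorbed if $\tau_1$ is small in terms of $M$. The second is controlled by \eqref{FI}. For the third, use Lemma \ref{local} with $\zeta_0=1$ on $\operatorname{supp}\nabla\varrho$, and note that $e^{-\eta/\tau}\le C\tau^3$ on $V'$. This bounds the part $\tau<\tau_1/2$ of the integral in \eqref{carlest}. The rest is bounded by \eqref{FI}.
\end{proof}

\subsection{Construction of weights}

\begin{prop}\label{examples}
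\begin{enumerate}[(a)]
\item In a round geometry, $\ell\le\ell_*$ on $K$.
\item In any geometry, there is $x_0\in G\cap\partial G_0$ such that $\ell(\xi)^2\le C|\xi-x_0|$ for all $\xi\in K$.
\end{enumerate}
\end{prop}

By (b), condition \eqref{far} can be met for every $G$ and $G_0$. It suffices that the followers act near $x_0$ and that $x_0\notin\ol{\Oo_i}$ for all $i$.

\begin{proof}
(a) Consider a component $\ol{B(c,R)}\cap\ol G$ of $K$. For small $\eps>0$ and $k>1/4$, take
\[
V=B(c,R+\eps),\qquad\eta=k\big((R+\eps)^2-|x-c|^2\big),\qquad \mu\in(2,8k)\text{ constant}.
\]
Then $\partial V\cap K=\emptyset$. The set $\Gamma\cap V$ is empty or equal to $\{c\}$, where $\nabla\eta=0$. On $V$,
\[
-4D^2\eta-\mu I=(8k-\mu)I>0,\qquad\mathcal Q=(8k+\mu-4)|\nabla\eta|^2+(\mu-2)\eta>0 .
\]
Let $\eps\to0$ and $k\to1/4$.

(b) By \cite{FI}, there is $\eta_0\in C^\infty(\ol G)$ that is positive in $G$, vanishes on $\Gamma$, and has no critical point outside $B_0\Subset G_0$. Let $x_0$ maximize $\eta_0$ on $K$. It lies neither on $\Gamma$ nor in the interior of $K$, so $x_0\in G\cap\partial G_0$. For $s,\lambda\ge1$ and $0<\eps\le1$, put
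\[
\eta=s\big(e^{\lambda\eta_0(x_0)}-e^{\lambda\eta_0}\big)+\eps,\qquad\gamma=s\lambda e^{\lambda\eta_0},\qquad\mu=-\big(4|D^2\eta_0|_\infty+1\big)\gamma .
\]
We have $\nabla\eta=-\gamma\nabla\eta_0$ and $-D^2\eta=\gamma(\lambda\nabla\eta_0\otimes\nabla\eta_0+D^2\eta_0)$. So $\partial_\nu\eta\ge0$ on $\Gamma$, and the first two conditions in \eqref{weight} hold on $K$. Moreover
\[
\mathcal Q\ge\gamma^3|\nabla\eta_0|^2\big(4\lambda|\nabla\eta_0|^2-8|D^2\eta_0|_\infty-1\big)-C(\lambda)s^2 .
\]
Fix $\lambda$ and then $s$, independently of $\eps$, so that this is positive on $K$. For each $\eps$, a small neighborhood $V$ of $K$ gives a Carleman weight. Let $\eps\to0$.
\end{proof}

\section{Main controllability results}\label{sec4}

\subsection{Proof of Theorem \ref{thmA} and Corollary \ref{cor}}

Note that $\ol{G_i}\subset K$. By \eqref{far}, each $\xi\in\ol{G_i}$ has a Carleman weight $(V,\eta)$ with $\xi\in V$ and $4\eta<d_i^2$ near $\xi$. Cover $\ol{G_i}$ by finitely many such neighborhoods. Lemma \ref{gauss} and Proposition \ref{carl} give, for almost every path of $A$,
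\[
\|S_i\phi_1\|^2\le C\int_0^T\!\!\int_{G_i}e^{-d_i^2/2\tau}|\phi_1|^2\,dx\,d\tau\le C\iint_{Q_0}|\phi_1|^2\,dx\,d\tau .
\]
The constants do not depend on the path. Together with \eqref{FI}, this is \eqref{obs}, and Proposition \ref{suff} proves Theorem \ref{thmA}.

Part (a) of the corollary follows by Proposition \ref{examples}(a). Part (b) is a special case of Theorem \ref{thmB}, which is proved in Section \ref{sec5}. \qed

\subsection{Proof of Theorem \ref{thmC}(a)}

Let $G=(0,L)$. Fix $i$ and a component $I=\ol{B(c,R)}\cap\ol G$ of $K$. By Proposition \ref{suff}, \eqref{FI} and duality, it suffices to prove that the solutions of \eqref{z} and \eqref{adj} satisfy
\begin{equation}\label{goal}
\Big|\int_0^T\!\!\int_{G_i\cap I}z_1\phi_1\,dx\,d\tau\Big|\le C\|g\|\,\|\phi_1\|_{L^2(Q_0)} .
\end{equation}
Choose $\delta>0$ such that $d_i\ge d_0+2\delta$ on $G_i$, and such that $I_\delta=\ol{B(c,R+\delta)}\cap\ol G$ satisfies $I_\delta\setminus I\subset G_0$.

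\smallskip\noindent
\textbf{Step 1. The follower's response.} Extend $g$ by zero for $\tau>T$, and solve \eqref{z} for all $\tau>0$. Take Laplace transforms in $\tau$, for $\operatorname{Re}\lambda\ge s_0$ with $s_0$ large. Then
\[
\lambda\widehat z-\widehat z''=A^{\top}\widehat z+\widehat g\chi_{\Oo_i},\qquad |\widehat g(\lambda)|_{L^2(\Oo_i)}\le\sqrt T\|g\| .
\]
The principal root $k=\sqrt\lambda$ satisfies
\begin{equation}\label{sector}
\operatorname{Re}k\ge\max\big\{|\operatorname{Im}k|,\ \sqrt{\operatorname{Re}\lambda},\ \sqrt{|\lambda|/2}\big\}.
\end{equation}
The Dirichlet Green function of $k^2-\partial_x^2$ equals $\sinh(kx)\sinh(k(L-x'))/(k\sinh kL)$ for $x\le x'$. Its modulus is at most $C|k|^{-1}e^{-|x-x'|\operatorname{Re}k}$. The function $d_i$ is $1$-Lipschitz and vanishes on $\Oo_i$. Hence $Z=\sup_xe^{d_i(x)\operatorname{Re}k}|\widehat z(\lambda,x)|$ satisfies $Z\le C|k|^{-1}(Z+\|g\|)$. For large $s_0$, this gives
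\begin{equation}\label{zhat}
|\widehat z(\lambda,x)|\le Ce^{-d_i(x)\operatorname{Re}k}\|g\| .
\end{equation}

\smallskip\noindent
\textbf{Step 2. Moving the source into $G_0$.} On $I_\delta$, solve the Cauchy problem
\[
-\lambda\widehat q-\widehat q''-A\widehat q=\chi_{G_i\cap I}\,\widehat z_1\ee_1,\qquad\widehat q(c)=\widehat q'(c)=0 .
\]
The solution is holomorphic in $\lambda$. Variation of constants and Gronwall's lemma give
\[
|\widehat q(x)|+|\widehat q'(x)|\le C\Big|\int_c^xe^{|x-\xi||\operatorname{Im}k|}\chi_{G_i\cap I}(\xi)\,|\widehat z(\lambda,\xi)|\,d\xi\Big| .
\]
If $\xi\in G_i\cap I$ lies between $c$ and $x\in I_\delta$, then
\[
|x-\xi|\le R+\delta-|\xi-c|=d_0(\xi)+\delta\le d_i(\xi)-\delta .
\]
By \eqref{sector} and \eqref{zhat}, it follows that $|\widehat q|+|\widehat q'|\le Ce^{-\delta\operatorname{Re}k}\|g\|$ on $I_\delta$.

We may therefore invert the Laplace transform on any line $\operatorname{Re}\lambda=s\ge s_0$. The result $q\in C^\infty([0,T];H^2(I_\delta;\R^2))$ does not depend on $s$, and
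\[
-\partial_\tau q-\partial_x^2q-Aq=\chi_{G_i\cap I}\,z_1\ee_1,\qquad|q|+|\partial_xq|\le Ce^{s\tau-\delta\sqrt s/2}\|g\| .
\]
The choice $s=s_0+(\delta/4\tau)^2$ yields
\begin{equation}\label{qflat}
|q|+|\partial_xq|\le Ce^{-\delta^2/16\tau}\|g\| .
\end{equation}

\smallskip\noindent
\textbf{Step 3. Conclusion.} Take $\varrho\in C_c^\infty(B(c,R+\delta))$ equal to $1$ near $\ol{B(c,R)}$. Take a smooth $\sigma(\tau)$ equal to $1$ for $\tau\le T/4$ and to $0$ for $\tau\ge T/2$. The function $\sigma\varrho q$ vanishes at $\tau=0,T$. It also vanishes on $\Sigma$, even when $c\in\Gamma$, because $q(\cdot,c)=0$. Testing \eqref{adj} with it gives
\[
\int_0^T\!\!\int_{G_i\cap I}\sigma z_1\phi_1=\iint_Q\sigma'\varrho\,q\cdot\phi+\iint_Q\sigma\big(2\varrho'\partial_xq+\varrho''q\big)\cdot\phi .
\]
The right-hand side is at most $C\|g\|\,\|\phi_1\|_{L^2(Q_0)}$ in modulus, by \eqref{qflat}, \eqref{FI} and Lemma \ref{local}. The integral of $(1-\sigma)z_1\phi_1$ has the same bound by \eqref{FI}. This proves \eqref{goal}. \qed

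\section{Lack of controllability}\label{sec5}

\subsection{Some preliminaries}

The leader influences what the followers observe, and might use this to neutralize their targets. The next proposition shows that this cannot make up for a failure of \eqref{obs}, whatever the penalizations are.

\begin{prop}\label{nec}
Let $A$ be deterministic and satisfy \eqref{coupling}. If, for some $\alpha_j,\beta_j>0$, all deterministic targets are compatible, then \eqref{obs} holds.
\end{prop}

\begin{proof}
In view of \eqref{FI}, a failure of \eqref{obs} gives solutions $\phi^n$ of \eqref{adj} such that
\[
\sum_j\|S_j\phi_1^n\|^2=1,\qquad\|\phi_1^n\|_{L^2(Q_0)}\to0 .
\]
Apply Lemma \ref{open} to the space of deterministic targets, and take $y_d^j=S_j\phi_1^n$. We obtain deterministic controls $u_1^n$, bounded in $L^2(Q_0)$, and states $y^n$, bounded in $C([0,T];H)$. Since $y^n$ vanishes at $t=0$ and $t=T$, testing \eqref{state} with $\phi^n$ and using \eqref{opt} gives
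\begin{equation}\label{dual}
\sum_j\frac{\alpha_j}{\beta_j}\|S_j\phi_1^n\|^2=\sum_j\frac{\alpha_j}{\beta_j}\langle\mathcal R_jy^n,S_j\phi_1^n\rangle-\iint_{Q_0}u_1^n\phi_1^n .
\end{equation}
Fix $\delta>0$. By \eqref{FI}, $\phi^n\to0$ in $L^2$ on $\{t<T-\delta\}$. The same holds for $S_j\phi_1^n$, because \eqref{psi} is solved forward in $t$. On $\{t>T-\delta\}$, the $L^2$ norm of $y^n$ is at most $C\sqrt\delta$. As $\delta$ is arbitrary, the right-hand side of \eqref{dual} tends to zero. The left-hand side is at least $\min_j\alpha_j/\beta_j$, a contradiction.
\end{proof}

Let $p(\tau,x,x')$ be the Dirichlet heat kernel of $G$. We use
\begin{equation}\label{varadhan}
0<p(\tau,x,x')\le(4\pi\tau)^{-N/2}e^{-|x-x'|^2/4\tau},\qquad\lim_{\tau\to0}4\tau\log p(\tau,x,x')=-d(x,x')^2 .
\end{equation}
The first statement follows from the maximum principle. The second is Varadhan's formula, which holds uniformly on compact subsets of $G\times G$; see \cite{No}.

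For $b>0$ and $c\in\R^N$, the function
\begin{equation}\label{E}
\mathcal E(\tau,x)=\tau^{-N/2}\exp\Big(\frac{b^2-|x-c|^2}{4\tau}\Big)\sin\frac{b(x_1-c_1)}{2\tau}
\end{equation}
solves the heat equation for $\tau>0$, being the imaginary part of a Gaussian with a complex center. As $\tau\to0$, it stays bounded, with all its derivatives, outside any neighborhood of $\ol{B(c,b)}$.

Finally, if $A$ is constant with $a_{21}\ne0$, we can choose $\ee\in\{\ee_1,\ee_2,-\ee_2\}$ with $P_i\ee=\ee$ such that, for small $s>0$,
\begin{equation}\label{mn}
\mathfrak m(s):=\ee\cdot e^{sA}\ee_1\ge s/C,\qquad\mathfrak n(s):=\ee_1\cdot e^{sA}\ee_1\ge1/2 .
\end{equation}

\subsection{Proof of Theorem \ref{thmB}}

Condition \eqref{near} is open in $\xi$, and $\partial\Oo_i$ is nowhere dense. So we may assume that $\xi\in G_i\setminus\partial\Oo_i$. Put $D=d_i(\xi)$, and choose $b\in(0,R)$ with
\begin{equation}\label{b}
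D^2<b^2-|\xi-c|^2 .
\end{equation}

\noindent
\textbf{Step 1. Adjoint states independent of the coupling.} Let $\varrho\in C_c^\infty(B(c,R))$ equal $1$ near $\ol{B(c,b)}$. The function $\varrho\mathcal E$ vanishes on $G_0$. It also vanishes on $\Gamma$, because $\mathcal E(\tau,c)=0$ covers the case $c\in\Gamma$. For $0<\eps\le1$, let $\theta^\eps$ solve the Dirichlet heat equation with $\theta^\eps(0)=\varrho\mathcal E(\eps,\cdot)$. The difference $\theta^\eps-\varrho\mathcal E(\cdot+\eps,\cdot)$ has zero data and a uniformly bounded source. Hence
\begin{equation}\label{theta}
\|\theta^\eps-\varrho\mathcal E(\cdot+\eps,\cdot)\|\le C,\qquad\|\theta^\eps\|_{L^2(Q_0)}\le C .
\end{equation}
For every $a$, the pair $\phi=(\theta^\eps,0)^{\top}$ solves \eqref{adj}.

Take $g=\ee_2$ in \eqref{z}. This system becomes
\[
(\partial_\tau-\Delta)z_2=\chi_{\Oo_i},\qquad(\partial_\tau-\Delta)z_1=az_2,\qquad z|_{\tau=0}=0 .
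\]
The positive function $z_2$ does not depend on $a$. Therefore
\[
F_\eps(a)=\int_0^T\!\!\int_{G_i}z_1\theta^\eps=\langle g,S_i\theta^\eps\rangle
\]
is a continuous linear functional on the Fr\'echet space $C^\infty(\ol Q)$. Let $\mathscr M=\{a:\sup_\eps|F_\eps(a)|<\infty\}$. By Proposition \ref{nec} and \eqref{theta}, $\mathscr M$ contains each positive $a$ for which all deterministic targets are compatible for some $\alpha_j,\beta_j$. It remains to show that $\mathscr M$ is meagre.

\smallskip\noindent
\textbf{Step 2. Uniform boundedness.} If $\mathscr M$ is not meagre, the Banach--Steinhaus theorem gives $k$ and $C$ with $|F_\eps(a)|\le C|a|_{C^k(\ol Q)}$ for all $a$ and $\eps$. Let $B'$ be a ball around $\xi$ contained in $(G_i\cap B(c,b))\setminus\partial\Oo_i$. The function $z_2$ is smooth on $(0,T)\times B'$. For $w\in C_c^\infty((0,T)\times B')$, the choice $a=(\partial_\tau w-\Delta w)/z_2$ gives $z_1=w$. Using \eqref{theta} and letting $\eps\to0$, we get
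\begin{equation}\label{BS}
\Big|\iint_Qw\,\mathcal E\Big|\le C\Big|\frac{\partial_\tau w-\Delta w}{z_2}\Big|_{C^k(\ol Q)}+C\|w\| .
\end{equation}

\smallskip\noindent
\textbf{Step 3. Contradiction.} Let $(\tau,x)\to(0,\xi)$. Since $z_2(\tau,x)=\int_0^\tau\!\int_{\Oo_i}p(s,x,x')\,dx'ds$, \eqref{varadhan} gives
\[
z_2(\tau,x)\ge e^{-(D^2+o(1))/4\tau}.
\]
Conversely, $z_2$ and each of its derivatives are at most $e^{-(D^2+o(1))/4\tau}$ in modulus. This follows from Lemma \ref{gauss} and interior estimates on parabolic cylinders of radius $\tau$. These estimates are applied to the caloric function $z_2$ if $\xi\notin\ol{\Oo_i}$, and to $z_2-\tau$ if $\xi\in\Oo_i$, in which case $D=0$. Consequently, the derivatives of $1/z_2$ of order at most $k$ are bounded by $e^{(D^2+o(1))/4\tau}$.

For small $h>0$, choose $x_h=\xi+O(h)$ such that the sine in \eqref{E} equals $1$ at $(h,x_h)$. Fix a nonzero test function $w_0\ge0$ on $\R^{1+N}$, and take
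\[
w(\tau,x)=w_0\big(h^{-3}(\tau-h),\,h^{-3}(x-x_h)\big).
\]
The argument of the sine varies by $O(h)$ on the support of $w$. Thus \eqref{BS} reads
\[
e^{(b^2-|\xi-c|^2+o(1))/4h}\le e^{(D^2+o(1))/4h},
\]
which contradicts \eqref{b}. \qed

\subsection{Proof of Theorem \ref{thmD}}

We may assume that $\xi\in G_i$. If $c\in\Gamma$, we replace $B$ by a slightly smaller ball inside it, with center in $G$, keeping \eqref{near}. In all cases $c\in G$ and $B\cap G$ is convex, so $d(c,\xi)=|c-\xi|$. Suppose that every $y_d\in\mathscr H_d$ is compatible, with a leader control vanishing on $B\cap G$. Then \eqref{om} holds with $\mathscr Y=\mathscr H_d$.

\smallskip\noindent
\textbf{Step 1. Targets revealed at the last moment.} Let $\phi$ be a deterministic solution of \eqref{adj}. For small $h,\delta>0$, put
\[
\psi^j=S_j\big(\chi_{\{t>T-h\}}\phi_1\big),\qquad\vartheta=\frac{W(T-h)-W(T-h-\delta)}{\sqrt\delta},\qquad\mathcal N(h)=\sup_{\tau\le h}|\phi(\tau)|_{L^2(G\setminus B)} .
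\]
The functions $\psi^j$ vanish for $t<T-h$. Hence the targets $y_d^j=\vartheta\psi^j$ are adapted, and $\|y_d\|=\|\psi\|$, where $\psi=(\psi^j)_j$. For the solution given by Lemma \ref{open}, It\^o's formula and \eqref{null} yield
\[
0=\iint_{Q_0}u_1\phi_1+\sum_j\int_0^T\!\!\int_{G_j}v_j\phi_1+\int_0^T\Big(\int_G(u_2\phi_1+u_3\phi_2)\,dx\Big)dW(t).
\]
Multiply by $\vartheta$ and take expectations. The times $t<T-h-\delta$ contribute nothing, by independence. The other contributions are as follows.
\begin{itemize}
\item The terms containing $u$ are at most $C\|\psi\|\mathcal N(h+\delta)$ in modulus, by \eqref{om} and It\^o's isometry.
\item The terms containing $v_j$, on $T-h-\delta<t<T-h$, are at most $C\sqrt\delta\,\|\psi\|\|\phi^T\|$ in modulus.
\item The process $\vartheta\chi_{\{t>T-h\}}\phi_1$ is adapted. By \eqref{opt}, the term containing $v_j$ on $t>T-h$ therefore equals
\[
\langle g_j,\vartheta\psi^j\rangle=\frac{\alpha_j}{\beta_j}\big(\|\psi^j\|^2-\langle\mathcal R_jy,\vartheta\psi^j\rangle\big).
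\]
By \eqref{om}, $|\langle\mathcal R_jy,\vartheta\psi^j\rangle|\le C\sqrt h\,\|\psi\|^2$.
\end{itemize}
The constants do not depend on $h$, $\delta$ or $\phi$. Taking $h$ small and letting $\delta\to0$, we obtain
\begin{equation}\label{short}
\|\psi^i\|\le C\mathcal N(h).
\end{equation}

\smallskip\noindent
\textbf{Step 2. Contradiction.} Choose $\phi(\tau,x)=p(\tau+h^2,x,c)\,e^{\tau A^{\top}}\ee_1$. By \eqref{varadhan}, $\mathcal N(h)\le e^{-(R^2+o(1))/4h}$. For $\tau<h$ and $x\in\Oo_i$, Duhamel's formula gives
\[
\ee\cdot\psi^i(\tau,x)=\int_\tau^h\mathfrak m(s-\tau)\,\mathfrak n(s)\int_{G_i}p(s-\tau,x,x')\,p(s+h^2,x',c)\,dx'ds .
\]
The integrand is nonnegative by \eqref{mn}. Restrict to $\tau<h^2$ and $h-h^2<s<h$. Restrict also $x'$ to a small ball around $\xi$, and $x$ to a small ball around a point of $\Oo_i$ that nearly realizes $d_i(\xi)$. Then \eqref{varadhan} gives
\[
\liminf_{h\to0}4h\log\|\psi^i\|\ge-d_i(\xi)^2-|\xi-c|^2>-R^2 .
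\]
This contradicts \eqref{short}. \qed

\subsection{Proof of Theorem \ref{thmE}}

Boundaries of open sets are nowhere dense. After a translation, there is therefore a ball $B=B(0,r)\Subset G_i\cap\Oo_i$ on which all the matrices
\[
\mathsf B_j=\chi_{G_j}\ee_1\ee_1^{\top},\qquad\mathsf D_j=\frac{\alpha_j}{\beta_j}\chi_{\Oo_j}P_j
\]
are constant. This ball does not meet $G_0$. For a function $\Psi=(\phi,\psi^1,\dots,\psi^m)$ on $[0,T]\times B$, define
\[
\mathcal L\Psi=\Big((\partial_\tau-\Delta-A^{\top})\phi+\sum_j\mathsf D_j\psi^j,\ \big((-\partial_\tau-\Delta-A)\psi^j-\mathsf B_j\phi\big)_{1\le j\le m}\Big).
\]
Thus $\mathcal L=\mathsf J\partial_\tau-\Delta+\mathsf C$, with $\mathsf J=\operatorname{diag}(I,-I,\dots,-I)$ and a constant matrix $\mathsf C$.

\smallskip\noindent
\textbf{Step 1. An a priori inequality.} Suppose that, for some $\kappa>0$, all deterministic targets with $\|e^{\kappa/\tau}y_d\|<\infty$ are compatible. Take the deterministic solution given by Lemma \ref{open}, and let $z^j$ solve \eqref{z} with source $g_j\chi_{\Oo_j}$. In $(0,T)\times B$,
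\[
(-\partial_\tau-\Delta-A)y=\sum_j\mathsf B_jz^j,\qquad(\partial_\tau-\Delta-A^{\top})z^j+\mathsf D_jy=\mathsf D_jy_d^j ,
\]
and $y=z^j=0$ at $\tau=0$. For $\Psi\in C_c^\infty([0,T)\times B)$, integration by parts gives
\[
\sum_j\langle\mathsf D_jy_d^j,\psi^j\rangle=\big\langle(y,z^1,\dots,z^m),\mathcal L\Psi\big\rangle .
\]
Since $y_d$ is arbitrary, \eqref{om} implies
\begin{equation}\label{apriori}
\|e^{-\kappa/\tau}P_i\psi^i\|\le C(\kappa)\|\mathcal L\Psi\| .
\end{equation}
We show that this fails for small $\kappa$.

\smallskip\noindent
\textbf{Step 2. A high-frequency expansion.} By the implicit function theorem, the equations
\[
2X_j=\eps\big(\mathsf B_j+AX_j+X_j\mathsf M\big),\qquad\mathsf M=A^{\top}-\sum_l\mathsf D_lX_l,
\]
have matrix solutions $X_j(\eps)$ that are holomorphic near $\eps=0$. They satisfy
\[
X_j=\frac\eps2\mathsf B_j+\frac{\eps^2}4\big(A\mathsf B_j+\mathsf B_jA^{\top}\big)+O(\eps^3).
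\]
Put $F=e^{\tau\mathsf M}\ee_1$ and $w=(F,X_1F,\dots,X_mF)=\sum_{k\ge0}\eps^kw_k(\tau)$. Substitution shows that $\mathsf Jw'+\mathsf Cw+\eps^{-1}(I-\mathsf J)w=0$, that is,
\begin{equation}\label{rec}
(I-\mathsf J)w_0=0,\qquad\mathsf Jw_k'+\mathsf Cw_k+(I-\mathsf J)w_{k+1}=0 .
\end{equation}
Cauchy's estimates give $|w_k|+|w_k'|\le C^{k+1}$ on $[0,T]$. We also have
\begin{equation}\label{lead}
\ee_1\cdot X_iF=\frac\eps2\,\mathfrak n(\tau)+O(\eps^2),\qquad\ee_2\cdot X_iF=\frac{\eps^2}4\,a_{21}\mathfrak n(\tau)+O(\eps^3).
\end{equation}

\smallskip\noindent
\textbf{Step 3. Approximate solutions.} For $0<h\le1$, write $s=\tau+h$ and define
\[
\mathcal G_l(\tau,x)=(-\Delta)^l\big[(4\pi s)^{-N/2}e^{-|x|^2/4s}\big],\qquad\Psi_n=\sum_{k=0}^nw_k\,\mathcal G_{n-k}.
\]
We have $-\partial_\tau\mathcal G_l=-\Delta\mathcal G_l=\mathcal G_{l+1}$. By \eqref{rec} the sum telescopes, and
\[
\mathcal L\Psi_n=(\mathsf Jw_n'+\mathsf Cw_n)\,\mathcal G_0 .
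\]
Cauchy's formula in the time variable, on the circle of center $s$ and radius $s/2$, gives
\[
|\mathcal G_l|+|\nabla\mathcal G_l|\le C\,l!\,(2/s)^l\,s^{-N/2-1}e^{-|x|^2/6s}\qquad\text{on }[0,T]\times B .
\]
This is at most $C^{l+1}(l!)^2$ when $|x|\ge r/2$ or $\tau\ge T/2$. Fix $\varrho\in C_c^\infty([0,T)\times B)$ equal to $1$ on $[0,T/2]\times B(0,r/2)$. Then
\begin{equation}\label{err}
\|\mathcal L(\varrho\Psi_n)\|\le C_1^n(n!)^2h^{-N/2},\qquad n\ge1,
\end{equation}
where $C_1$ does not depend on $n$, $h$ or $\kappa$.

\smallskip\noindent
\textbf{Step 4. A lower bound.} The Fourier transform of $\mathcal G_l(\tau,\cdot)$ is nonnegative. Hence
\[
|\mathcal G_l(\tau,x)|\le\mathcal G_l(\tau,0)=(4\pi s)^{-N/2}s^{-l}\prod_{j=0}^{l-1}\Big(j+\frac N2\Big),\qquad\mathcal G_l(\tau,x)\ge\mathcal G_l(\tau,0)-\frac{|x|^2}2\mathcal G_{l+1}(\tau,0).
\]
Let $h=\kappa/n$ with $n$ large, and consider the set where $h<\tau<2h$ and $|x|^2<h/(n+N)$. On this set, for $1\le l\le n$,
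\[
\mathcal G_l(\tau,x)\ge\tfrac12\mathcal G_l(\tau,0),\qquad\mathcal G_{l-1}(\tau,0)\le6h\,\mathcal G_l(\tau,0).
\]
Let $\psi_n^i$ be the corresponding component of $\Psi_n$. By \eqref{lead}, the first nonzero term in the sum defining $\ee\cdot\psi_n^i$ has index $k_0\in\{1,2\}$, and its coefficient stays away from zero for small $\tau$. The later terms add up to $O(h)\mathcal G_{n-k_0}(\tau,0)$. So $|\ee\cdot\psi_n^i|\ge\mathcal G_{n-k_0}(\tau,0)/C$ on this set. There we also have $e^{-\kappa/\tau}\ge e^{-n}$ and $s\le3\kappa/n$. For fixed $\kappa$ and large $n$, it follows that
\[
\|e^{-\kappa/\tau}\varrho P_i\psi_n^i\|\ge n^{-C}e^{-n}\Big(\frac n{3\kappa}\Big)^nn!\ge n^{-C}(3e\kappa)^{-n}(n!)^2 .
\]
If $3e\kappa C_1<1$, this contradicts \eqref{apriori} and \eqref{err} as $n\to\infty$. \qed

\subsection{Proof of Theorem \ref{thmC}(b)}

Let $G=(0,L)$. By Theorem \ref{thmE}, we may assume that $G_i\cap\Oo_i=\emptyset$. By Proposition \ref{nec}, it suffices to disprove \eqref{obs}.

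\smallskip\noindent
\textbf{Step 1. The geometry.} Pick $\xi\in G_i$ with $d_i(\xi)<d_0(\xi)$, and a nearest point $x_*\in\ol{\Oo_i}$. By symmetry we may assume $x_*>\xi$. Replace $\xi$ by $\sup(G_i\cap(0,x_*))$. Since $d_0$ is $1$-Lipschitz, we still have $D:=x_*-\xi<d_0(\xi)$. For small $r>0$,
\[
(\xi-r,\xi)\subset G_i,\quad(x_*,x_*+r)\subset\Oo_i,\quad G_i\cap(\xi,x_*+r)=\emptyset,\quad2r<\xi\le x_*<L-2r .
\]
Choose $\eps>0$ so small that $b=D+3\eps$ satisfies
\begin{equation}\label{bb}
b<d_0(\xi),\qquad b^2<D^2+r^2 .
\end{equation}
In particular $3\eps<r$. Put $I=(x_*+\eps,x_*+2\eps)$, and take $g=\chi_I\ee$ in \eqref{z}. Then
\[
z_1(\tau,x)=\int_0^\tau\mathfrak m(s)\int_Ip(s,x,x')\,dx'ds,\qquad|z_1(\tau,x)|\le Ce^{-D^2/4\tau}\quad\text{for }x\le\xi .
\]
For $x\in[\xi-r,\xi]$, $x'\in I$ and small $s$, we have $\partial_xp(s,x,x')>0$. Indeed, in the method of images the principal term corresponds to the distance $x'-x\ge\eps$, and all the others to distances at least $x'-x+2r$. By \eqref{mn} and \eqref{varadhan}, there is thus $\tau_0>0$ such that, for $0<\tau\le\tau_0$,
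\begin{equation}\label{mono}
z_1(\tau,\cdot)\text{ is positive and increasing on }[\xi-r,\xi],\qquad z_1(\tau,\xi-\eps/4)\ge e^{-(D+2\eps)^2/4\tau}.
\end{equation}

\smallskip\noindent
\textbf{Step 2. The adjoint states.} Take $c=\xi$ in \eqref{E}. For $0<h\le\tau_0$, set
\[
\Theta(\tau,x)=\sum_{j\in\mathbb Z}\big[\mathcal E(\tau,x+2jL)-\mathcal E(\tau,-x+2jL)\big],\qquad\phi^h(\tau,x)=\Theta(\tau+h,x)\,e^{\tau A^{\top}}\ee_1 .
\]
Then $\phi^h$ solves \eqref{adj}. For $x\in G$, each point $\pm x+2jL$ is at distance at least $|x-\xi|$ from $\xi$. Except for $x$ itself, this distance is also at least $2r$. By \eqref{bb}, $\phi^h$ is bounded on $Q_0$, uniformly in $h$. If \eqref{obs} held, then
\[
\langle g,S_i\phi_1^h\rangle=\int_0^T\!\!\int_{G_i}\mathfrak n(\tau)\,z_1(\tau,x)\,\Theta(\tau+h,x)\,dx\,d\tau
\]
would stay bounded as $h\to0$.

Three parts of this integral are bounded in any case. The first is the part $\tau\ge\tau_0$. The second is the part $x>\xi$, where $x-\xi\ge D+r>b$. The third consists, for $x<\xi$, of the terms of $\Theta$ evaluated at distance at least $r$ from $\xi$; here we use the bound on $z_1$ and $b^2<D^2+r^2$. What remains is, up to its sign,
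\[
\mathcal I_h=\int_0^{\tau_0}\mathfrak n(\tau)\,s^{-1/2}e^{b^2/4s}\int_0^rf(\rho)\sin(k\rho)\,d\rho\,d\tau,
\]
where $s=\tau+h$, $k=b/(2s)$ and $f(\rho)=z_1(\tau,\xi-\rho)e^{-\rho^2/4s}$.

\smallskip\noindent
\textbf{Step 3. Absence of cancellation.} Decrease $\tau_0$ so that $2\pi/k\le\eps/4$ and $\mathfrak n\ge1/2$ on $[0,\tau_0]$. By \eqref{mono}, $f>0$ and $-f'(\rho)\ge\rho f(\rho)/(2s)$. An integration by parts gives
\[
\int_0^rf\sin(k\rho)\,d\rho=\frac{1-\cos kr}kf(r)+\int_0^r\frac{1-\cos k\rho}k(-f')\,d\rho\ge f\Big(\frac{2\pi}k\Big)\int_0^{2\pi/k}\frac{\rho\,(1-\cos k\rho)}{2sk}\,d\rho .
\]
The last integral equals $\pi^2/(sk^3)$. Using \eqref{mono} again, we find
\[
\mathcal I_h\ge\frac1C\int_0^{\tau_0}(\tau+h)^{3/2}\exp\Big(\frac{(D+3\eps)^2}{4(\tau+h)}-\frac{(D+2\eps)^2}{4\tau}\Big)d\tau .
\]
By Fatou's lemma, $\mathcal I_h\to\infty$ as $h\to0$. Hence \eqref{obs} fails. \qed

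\section{Concluding remarks}\label{sec6}

For deterministic coefficients and large penalizations, Propositions \ref{suff} and \ref{nec} show that the leader succeeds against all targets exactly when \eqref{obs} holds. This inequality involves neither the penalizations nor the forward--backward optimality system. It leads to the threshold $\ell_*$ for general coefficients in round geometries, and to the threshold $d_0$ for constant coefficients in dimension one.

Several questions remain. We have not treated the cases of equality in Corollary \ref{cor} and Theorem \ref{thmC}. For a geometry that is not round, Theorems \ref{thmA} and \ref{thmB} give only an upper and a lower bound for the critical distance. When $u_2=u_3=0$ and the targets are random, Theorem \ref{thmD} gives a necessary condition, and we do not know the exact threshold; inequality \eqref{short} links it to the cost of fast controls. Finally, in the situation of Theorem \ref{thmE}, it would be interesting to compute the smallest decay rate $\kappa$ that makes all targets compatible, when such a rate exists.

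\end{document}
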